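\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\pf}{\par\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{\LARGE\bf Sharp Finite-Population Limits for Rate-Constrained Control\\
of Time-Varying Epidemic-Like Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interventions in an epidemic can be changed only gradually. In the mean-field limit this constraint costs nothing once the system is on an ideal trajectory that satisfies it strictly. We determine what it costs in a population of size $n$. We consider time-varying density-dependent processes started on such a trajectory, with one control whose rate of change is bounded, no action costs, and a regulated output that has nondegenerate noise and relative degree $r\ge2$. For $r=2$, which includes SIS and SIR models, the narrowest neighborhood of the target that can be maintained with high probability over a fixed horizon has radius asymptotic to $\gamma(\log n/(3n))^{2/3}$. We obtain $\gamma$ in closed form by solving a differential game. For periodic scalar models the threshold is found for all subexponential horizons. For every $r\ge2$, a fixed horizon, and a profit with a nondegenerate maximum at the target, the gap between the mean-field and the stochastic optimal values is asymptotic to a positive constant times $n^{-2r/(2r-1)}$. This constant is characterized by a Brownian control problem.
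\end{abstract}

\section{Introduction}
Epidemic-like processes in large populations are usually studied through the differential equations to which they converge, an approach justified by the work of Kurtz \cite[Chapter~11]{EK}. The same approach applies to their control. Optimal values converge to their mean-field counterparts \cite{GGL}, with error $O(n^{-1/2})$ for finite-state models \cite{Cec}, and optimal worst-case rates have recently been obtained for diffusive particles \cite{Mun}. Such bounds do not tell us how closely the best feedback policy can hold a given population to its target. The answer depends on how quickly the controller can react, and treatment capacities and contact rates cannot be changed instantly.

Lu, Squillante and Wu \cite{LSW,LSW2} studied the control of SIS epidemics with time-varying parameters and a profit that is maximal at a target state. When the infection and cure rates can be switched freely, their stochastic process is driven to the best lattice point and kept there, so that it differs from the limit by a rounding error. They also bounded the rates of change of the controls, but only in the limiting dynamical system, where they describe the optimum through a $\delta$-neighborhood of an \emph{ideal trajectory}. This leaves two questions about the stochastic process under such bounds. What is the smallest achievable $\delta$? How much profit must be lost?

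We answer both questions to leading order, for density-dependent processes in any dimension with one rate-constrained control and no action costs. The process starts on an ideal trajectory that satisfies the constraint strictly, and the regulated output has nondegenerate noise. The answers depend on the relative degree $r\ge2$, the number of times the output must be differentiated before the rate of change of the control appears. In time $\tau$ the controller can move the output by about $\tau^r$, while the noise moves it by about $(\tau/n)^{1/2}$, and these balance at $\tau=n^{-1/(2r-1)}$.

For $r=2$ we prove a sharp threshold for $\delta$ with an explicit constant (Theorem~\ref{thm:width}). Over a fixed horizon it corresponds to order $n^{1/3}(\log n)^{2/3}$ individuals. For every $r\ge2$ we find the exact asymptotics of the lost profit over a fixed horizon (Theorem~\ref{thm:profit}). For a nondegenerate maximum the loss has order $n^{-4/3}$ in SIS and SIR models and $n^{-6/5}$ in SEIR models. By comparison, the open-loop mean-field control leaves central limit fluctuations of order $n^{1/2}$ individuals and loses order $n^{-1}$. Our lower bounds hold for all history-dependent and randomized policies.

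Several earlier ideas are used. The link between small-noise escape control and differential games is due to Dupuis and McEneaney \cite{DM}; see \cite{BD} for degenerate diffusions. Clark and Vinter \cite{CV} solved a class of such games, including one from flow control, by decomposing them into one-player problems. In our game the two one-sided problems give the right constant only when the control authority is symmetric, and time variation generally destroys this symmetry. Cai, Rosenbaum and Tankov \cite{CRT} bounded tracking costs from below by integrals of long-run Brownian control values, with controls that act on the position or velocity of the error. Theorem~\ref{thm:profit} has that form, with a matching upper bound. Its Brownian problem is a higher-order version of the bounded velocity follower \cite{BSW} and a noisy version of Fuller's problem \cite{Ful}, and we stabilize it with Korobov's controllability function \cite{Kor}. Limits on feedback of other kinds, caused by noisy signaling or by the cost structure, appear in \cite{LVP,PCPL}. We are not aware of earlier sharp results for population processes with rate-constrained controls.

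In what follows, \S\ref{sec:model} gives the model and the main results, and \S\ref{sec:limit} analyzes the two limiting systems that determine the constants. The main results are proved in \S\ref{sec:proofs} and applied to epidemic models in \S\ref{sec:examples}.

\section{Rate-Constrained Epidemic-Like Processes}\label{sec:model}

\subsection{Mathematical Model}
Let $\Omega\subset\Reals^d$ be compact and let $I$ be a compact interval. For $\ell$ in a finite subset of $\Ints^d$, let $\beta_\ell(t,z,m)$ be smooth on $\Reals^{d+2}$ and nonnegative on $\Reals\times\Omega\times I$. The process $Z_n$ takes values in $\Omega\cap n^{-1}\Ints^d$ and jumps by $\ell/n$ with intensity $n\beta_\ell(t,Z_n(t-),m_n(t))$. Jumps out of $\Omega$ are assumed to have intensity zero. The control $m_n$ must satisfy
\[
m_n(t)\in I,\qquad \dot m_n(t)=u(t)\in[\theta_-,\theta_+],\qquad\text{where }\theta_-<0<\theta_+ .
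\]
A \emph{policy} is a progressively measurable choice of $u$. It may use the whole past and independent randomization. The mean-field limit is $\dot z=F(t,z,m)$, $\dot m=u$, with $F:=\sum_\ell\ell\beta_\ell$.

The controller wishes to keep a smooth scalar output $h(t,z)$ at zero. Define $h_1:=h$ and $h_{j+1}:=\partial_th_j+F\cdot\nabla_zh_j$. We fix $T>0$ and assume the following on an open interval containing $[0,T]$.
\begin{itemize}
\item[(A1)] \emph{Ideal trajectory.} There is a smooth path $(z^*,m^*)$ in the interior of $\Omega\times I$ with $\dot z^*=F(t,z^*,m^*)$, $h(t,z^*)=0$ and $\theta_-<\dot m^*<\theta_+$. Initially $m_n(0)=m^*(0)$ and $Z_n(0)=z^*(0)+O(1/n)$.
\item[(A2)] \emph{Relative degree $r\ge2$.} Near this path $h_1,\dots,h_{r-1}$ do not depend on $m$, and $g(t):=\partial_mh_r(t,z^*,m^*)\neq0$.
\item[(A3)] \emph{Nondegenerate noise.} $\sigma^2(t):=\sum_\ell\beta_\ell(t,z^*,m^*)\,(\ell\cdot\nabla_zh(t,z^*))^2>0$.
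\end{itemize}
Following the ideal trajectory uses part of the allowed rate of change. What remains for feedback is described by the positive functions $a,b$ defined by
\[
[-a(t),b(t)]:=\{g(t)(u-\dot m^*(t)):\ \theta_-\le u\le\theta_+\}.
\]
Choosing $u$ is equivalent to choosing $\alpha:=g\,(u-\dot m^*)\in[-a,b]$.

We consider two kinds of horizon $T_n$. In the \emph{fixed case}, $T_n=T$. In the \emph{periodic scalar case}, $d=1$, $h=z-z^*(t)$, the functions $\beta_\ell,z^*,m^*$ are $T$-periodic in $t$, and $T_n\ge T$ is any sequence with $\log T_n=o(n)$.

\subsection{Optimal Control and Main Results}
We first ask for the narrowest neighborhood of the target that can be maintained. For $a,b>0$ put $\rho:=\min\{a,b\}/\max\{a,b\}$ and
\begin{equation}\label{eq:Gamma}
\Gamma(a,b):=\frac{3\,\chi(\rho)}{4\,(4\min\{a,b\})^{1/3}},\qquad
\chi(\rho):=(1+\rho)\exp\Big(\frac2{\sqrt3}\arctan\frac{1-\rho}{\sqrt3\,(1+\rho)}\Big).
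\end{equation}

\begin{theorem}\label{thm:width}
Assume (A1)--(A3) with $r=2$, in the fixed case or the periodic scalar case. Let
\[
\gamma:=\max_{0\le t\le T}\Gamma(a(t),b(t))\,\sigma(t)^{4/3},\qquad
\delta_n:=\gamma\Big(\frac{\log(n^{1/3}T_n)}{n}\Big)^{2/3}.
\]
Then, as $n\to\infty$,
\[
\sup_{\text{policies}}\pr\Big(\sup_{t\le T_n}|h(t,Z_n(t))|\le c\,\delta_n\Big)\longrightarrow
\begin{cases}1,&c>1,\\0,&0<c<1.\end{cases}
\]
\end{theorem}

Next let $P(t,y)$ be a smooth profit rate which, for each $t$, has its unique maximum at $y=0$, with $\omega(t):=-\frac12\partial_y^2P(t,0)>0$. The optimal values of the stochastic process and of its mean-field limit are
\[
J_n^*:=\sup_{\text{policies}}\ex\int_0^TP\big(t,h(t,Z_n(t))\big)\,dt,\qquad J^*=\int_0^TP(t,0)\,dt .
\]
To describe their difference, let $A(\zeta_1,\dots,\zeta_r):=(\zeta_2,\dots,\zeta_r,0)$, let $e_1,\dots,e_r$ be the standard basis of $\Reals^r$, and consider
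\begin{equation}\label{eq:chain}
d\zeta=(A\zeta+\alpha e_r)\,ds+\sigma e_1\,dB,\qquad \alpha\in[-a,b],
\end{equation}
with constants $a,b,\sigma>0$. Here $B$ is a Brownian motion in some filtration $(\mathcal F_s)$, the control $\alpha$ is progressively measurable, and $\zeta(0)$ is $\mathcal F_0$-measurable. With the infimum over all such data, including $\zeta(0)$, define
\[
V(L):=\inf\ex\int_0^L\zeta_1^2\,ds,\qquad \kappa_r(a,b,\sigma):=\sup_{L>0}\frac{V(L)}L .
\]
Stretching $\zeta_1$ by $k$ and time by $\theta$ turns $(a,b,\sigma)$ into $(ka/\theta^r,kb/\theta^r,k\sigma/\sqrt\theta)$ and multiplies $\kappa_r$ by $k^2$. Hence
\begin{equation}\label{eq:scaling}
\kappa_r(ca,cb,\sigma)=c^{-2/(2r-1)}\sigma^{4r/(2r-1)}\kappa_r(a,b,1).
\end{equation}

\begin{theorem}\label{thm:profit}
Assume (A1)--(A3) with any $r\ge2$, and let $P$ be as above. Then $0<\kappa_r<\infty$ and
\[
\lim_{n\to\infty}n^{2r/(2r-1)}\,(J^*-J_n^*)=\int_0^T\omega(t)\,\kappa_r\big(a(t),b(t),\sigma(t)\big)\,dt .
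\]
\end{theorem}

The constant $\Gamma$ is explicit but is obtained only for $r=2$. The constant $\kappa_r$ is obtained for all $r$, but we do not have a closed form for it.

\section{Limiting Dynamical Systems}\label{sec:limit}
In this section $a,b,\sigma$ are constants. From now on $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$ or on the policy.

\subsection{The Escape Game}\label{sec:game}
Consider the system
\[
\dot\xi=v+w,\qquad\dot v=\alpha\in[-a,b].
\]
The controller chooses $\alpha$ to keep $\xi$ in $(0,D)$, against a disturbance $w$ with energy $\frac12\int w^2\le E$. The two lemmas below supply the two players' sides of this game at the width
\[
D:=2\,\Gamma(a,b)\,E^{2/3}.
\]
By reflection we assume $a\le b$, so that $\rho=a/b$. Let $Q(j):=1+j+j^2$. Then $\chi(\rho)=(1+\rho)\exp\int_\rho^1dj/Q(j)$, so $\chi$ is increasing and $1\le\chi\le2$.

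Both lemmas rest on one curve. For $j\in[\rho,1]$ define
\[
k:=\Big(\frac{aE}2\Big)^{1/3}\exp\int_j^1\frac{1+i}{Q(i)}\,di,\qquad
v:=(1-j)k,\qquad p:=2jk,\qquad X:=D-\frac{(1+2j)k^2}{2a}.
\]
Differentiation gives
\[
\frac{dv}{dj}=-\frac{(2+j)k}{Q},\qquad\frac{dp}{dj}=\frac{2k}Q,\qquad\frac{dX}{dj}=\frac{j(2+j)k^2}{aQ}.
\]
As $j$ decreases from $1$ to $\rho$, therefore, $v$ increases from $0$ to a value $v_1$, and $p$ decreases from $p_0=(4aE)^{1/3}$ to a value $p_1$. Regard $p$ and $X$ as functions of $v$, so that
\begin{equation}\label{eq:X}
X'(v)=-p(v)/(2a).
\end{equation}
Extend them to $\Reals$ by setting $p=p_0$ for $v\le0$ and $p=p_1$ for $v\ge v_1$, and by keeping \eqref{eq:X}. If $\rho=1$, then $v_1=0$ and $p$ is constant. Put
\[
\bar p:=\frac{p_1}\rho,\qquad t_+(v):=\frac{v+p(v)/2}a,\qquad t_-:=\rho^2t_+(v_1),\qquad
\psi(v):=\frac1a\int_0^vy\,p(y)\,dy .
\]
On $[0,v_1]$ we have $t_+=k/a$, which increases with $v$, and
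\begin{align}
X+(v+p)t_+-\tfrac12at_+^2&=D, & \psi+\tfrac12p^2t_+&=E,\label{eq:up}\\
X(v_1)+(v_1-\bar p)t_-+\tfrac12bt_-^2&=0, & \psi(v_1)+\tfrac12\bar p^2t_-&=E.\label{eq:down}
\end{align}
The first identity in \eqref{eq:up} is the definition of $X$. The second holds at $j=1$, and both $\frac12p^2t_+=2j^2k^3/a$ and $-\psi$ have $j$-derivative $2j(1-j)(2+j)k^3/(aQ)$. For \eqref{eq:down}, note that $k(\rho)^2=3k(1)^2Q(\rho)^{-1}\exp\int_\rho^1dj/Q$. Our choice of $D$ thus says that $D=(1+\rho)Q(\rho)k(\rho)^2/(2a)$, or equivalently
\begin{equation}\label{eq:Xv1}
X(v_1)=\rho^2(2+\rho)\,k(\rho)^2/(2a).
\end{equation}
Substituting $v_1=(1-\rho)k(\rho)$, $\bar p=2k(\rho)$ and $t_-=\rho^2k(\rho)/a$ now gives the first identity in \eqref{eq:down}. The second follows from $\bar p^2t_-=p_1^2t_+(v_1)$.

We begin with the controller. For $\xi<D$ define $W:=\max\{W_+,W_-\}$, where
\begin{align*}
W_+(\xi,v)&:=\min_{p_1\le q\le p_0}\Big\{E-q(D-\xi)+\frac q{2a}\Big(v+\frac q2\Big)_+^2\Big\},\\
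W_-(\xi,v)&:=E-\bar p\,\xi+\frac1{2a}\int_v^\infty(\bar p-2y)_+\,p(y)\,dy .
\end{align*}
The expression in braces is convex in $q$. It is strictly decreasing where $v+q/2\le0$ and strictly convex elsewhere. Its minimizer $q$ is therefore unique and continuous, and both functions are $C^1$, with
\begin{equation}\label{eq:grad}
\nabla W_+=\Big(q,\ \frac{q\,(2v+q)_+}{2a}\Big),\qquad
\nabla W_-=\Big(-\bar p,\ -\frac{p(v)\,(\bar p-2v)_+}{2a}\Big).
\end{equation}
Let $\partial W$ be the convex hull of the gradients of those of $W_\pm$ that attain the maximum.

\begin{lemma}\label{lem:W}
On the strip $0<\xi<D$ the following hold.
\begin{enumerate}
\item[(i)] For $E'<E$ the set $\{W\le E'\}$ is compact. Also $W(D/2,0)\le3E/4$.
\item[(ii)] $G(v,y):=vy_1+\frac12y_1^2+\min\{-ay_2,by_2\}\le0$ for all $y\in\partial W(\xi,v)$.
\item[(iii)] If $0\in\partial W(\xi,v)$, then $W(\xi,v)=0$.
\end{enumerate}
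\end{lemma}

\pf
We first show that, for $-p_0/2\le v\le\bar p/2$, the minimizer at $(X(v),v)$ is $q=p(v)$ and
\begin{equation}\label{eq:ridge}
W_+(X(v),v)=W_-(X(v),v)=\psi(v).
\end{equation}
In this range $X(v)\le X(-p_0/2)=D-p_0^2/(8a)<D$. At $\xi=X(v)$ and $q=p(v)$, the $q$-derivative of the expression in braces is
\[
X-D+\frac{(v+p/2)(v+3p/2)}{2a}.
\]
This vanishes on $[0,v_1]$. Outside that interval its $v$-derivative is $(2v+p)/(2a)\ge0$. So it is nonpositive for $v<0$, where $p=p_0$, and nonnegative for $v>v_1$, where $p=p_1$. This identifies the minimizer. By \eqref{eq:X} and \eqref{eq:grad}, all three terms in \eqref{eq:ridge} then have derivative $pv/a$. Finally $W_+(X(0),0)=E-p_0^3/(4a)=0$, and \eqref{eq:Xv1} gives $W_-(X(v_1),v_1)=E-2\rho^2k(\rho)^3/a=\psi(v_1)$. This proves \eqref{eq:ridge}.

Compactness in (i) follows from $W_+\ge E-p_0(D-\xi)$, from $W_-\ge E-\bar p\xi$, and from $W\to\infty$ as $|v|\to\infty$. Since $D=3\chi p_0^2/(8a)$ and $\chi\ge1$, the choice $q=p_0$ gives $W_+(D/2,0)\le3E/4$. Since $X(0)=D(1-1/\chi)\le D/2$, we have $W_-(D/2,0)\le W_-(X(0),0)=0$.

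For (ii) and (iii), \eqref{eq:grad} and $b\,p(v)/a\ge\bar p$ give $G(v,\nabla W_\pm)\le0$, and neither gradient vanishes. It remains to consider points where $W_+=W_-$. The function $G(v,\cdot)$ is convex on each of the half-planes $\pm y_2\ge0$. If $v\le-p_0/2$, then $\partial_vW_+=0>\partial_vW_-$. If $v\ge\bar p/2$, then $\partial_vW_-=0<\partial_vW_+$. In both cases the segment $\partial W$ lies in one half-plane and misses the origin.

For the remaining $v$ we have $\xi=X(v)$, because $W_+-W_-$ is strictly increasing in $\xi$. Both gradients then lie on the line $y_2=p(v)(y_1+2v)/(2a)$, on opposite sides of the point $(-2v,0)$. Since $G$ vanishes at this point, convexity on each half of the segment gives (ii). The line contains the origin only if $v=0$, where $W=\psi(0)=0$.
\done

The disturbance uses a feint. It pushes gently downward, which forces the controller to build up upward velocity, and it reverses direction as soon as that velocity is too large to be braked.

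\begin{lemma}\label{lem:feint}
Let $0<D'<D$. There are $\eta,L_0>0$ and a bounded non-anticipating rule for choosing $w$ on $[0,L_0]$ from the path of $(\xi,v)$, always with $\frac12\int w^2\le E$, that has the following property. Suppose $(\xi,v)$ is right-continuous with left limits and, for some $\alpha(\cdot)\in[-a,b]$ and all $s\le L_0$,
\begin{equation}\label{eq:approx}
\Big|\xi(s)-\xi(0)-\int_0^s(v+w)\Big|\le\eta,\qquad\Big|v(s)-v(0)-\int_0^s\alpha\Big|\le\eta .
\end{equation}
Then $|\xi(s)-D/2|>D'/2$ for some $s\le L_0$, whatever the initial state.
\end{lemma}

\pf
Fix a large $R$ and put $L_0:=R+t_+(v_1)$. Let $\nu$ solve $\dot\nu=2a\nu/p(\nu)$ on $[0,R]$ with $\nu(R)=v_1$. Then $0\le\nu\le v_1$, $\frac d{ds}X(\nu)=-\nu$ and $\frac d{ds}\psi(\nu)=2\nu^2$. Put $e:=\xi-X(\nu)$. Play $w=-2\nu$ until time $R$ or until
\begin{equation}\label{eq:trigger}
e+t_+(\nu)\,(v-\nu)
\end{equation}
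first becomes positive. The energy spent by time $s$ is at most $\psi(\nu(s))$.

Suppose this phase ends at $s<R$. Then \eqref{eq:trigger} is nonnegative at $s$. Play $w=p(\nu(s))$ for a time $t_+(\nu(s))$, and $w=0$ afterwards. By \eqref{eq:up}, the total energy is at most $E$, and the position at the end of this push is at least
\[
\xi(s)+(v(s)+p)t_+-\tfrac12at_+^2-C\eta\ge D-C\eta .
\]

Otherwise \eqref{eq:trigger} is nonpositive on $[0,R)$. We may assume $\xi(0)\le D$, so that $e(0)\le D$. The function $\tilde e(s):=e(0)+\int_0^s(v-\nu)$ is within $\eta$ of $e$, and so $\tilde e+t_+(\nu)\,\tilde e'\le\eta$. Hence $\tilde e(R)\le\eta+D\exp(-R/t_+(v_1))$. The jumps of $\xi$ and $v$ are at most $2\eta$, so at time $R$
\[
e+t_-(v-v_1)=(1-\rho^2)e+\rho^2\big(e+t_+(v_1)(v-v_1)\big)\le C\eta+D\exp(-R/t_+(v_1)).
\]
Now play $w=-\bar p$ for a time $t_-$, and $w=0$ afterwards. By \eqref{eq:down}, the total energy is at most $E$, and the position at the end of this push is at most $C\eta+D\exp(-R/t_+(v_1))$. Choose $R$ large and $\eta$ small.
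\done

A disturbance that starts from rest and pushes in one direction only would give the factor $1+\rho^{1/3}$ in place of $\chi(\rho)$. The two agree at $\rho=1$, but as $\rho\to0$ they tend to $1$ and to $e^{\pi/(3\sqrt3)}\approx1.83$, respectively. Thus, starting from $a=b$, even an arbitrarily large increase of authority in one direction reduces $\Gamma$ by less than $9\%$.

\subsection{The Brownian Regulator}
We now analyze \eqref{eq:chain}. The initial state is free, so $V$ is superadditive and $V(L)/L\to\kappa_r$. Moreover $V(L)>0$. Indeed, $\zeta_1-\sigma B$ lies in the set of functions with $r$-th derivative in $[-a,b]$. This set is closed in $L^2[0,L]$, and almost surely it does not contain $-\sigma B$. Conditioning on $B$ and using Jensen's inequality shows that $V$ is unchanged if we require $\zeta(0)$ to be deterministic and $\alpha$ to be adapted to $B$.

Let $\sD:=\mathrm{diag}(r,r-1,\dots,1)$. The following construction is due to Korobov \cite{Kor}.

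\begin{lemma}\label{lem:korobov}
For every $a_0>0$ there are smooth functions $\Theta>0$ and $\alpha_0\in[-a_0,a_0]$ on $\Reals^r\setminus\{0\}$ such that, for all $k>0$,
\[
\Theta(k^{\sD}\zeta)=k\,\Theta(\zeta),\qquad\alpha_0(k^{\sD}\zeta)=\alpha_0(\zeta),\qquad
\nabla\Theta\cdot(A\zeta+\alpha_0e_r)=-1 .
\]
\end{lemma}

\pf
Let $y(s):=e^{-As}e_r$. The matrices $\sN:=\int_0^1(1-s)yy^\top ds$ and $\sN_0:=\int_0^1yy^\top ds$ are positive definite. Since $y'=-Ay$ and $sy'=\sD y-y$, integration by parts gives
\[
A\sN+\sN A^\top=e_re_r^\top-\sN_0,\qquad\sD\sN+\sN\sD=\sN_0 .
\]
Define $\Theta$ by $x^\top\sN^{-1}x=c$, where $x=\Theta^{-\sD}\zeta$. By the second identity the left side has negative derivative in $\Theta$, so $\Theta$ is well defined and smooth. Put $f:=\sN^{-1}x$ and $\alpha_0:=-f_r/2$, which is bounded by $a_0$ if $c$ is small. Differentiating along $\dot\zeta=A\zeta+\alpha_0e_r$ gives
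\[
0=2f^\top(Ax+\alpha_0e_r-\dot\Theta\,\sD x)=-(1+\dot\Theta)f^\top\sN_0f,
\]
and hence $\dot\Theta=-1$.
\done

Set $\Theta(0)=\alpha_0(0)=0$. By homogeneity, $\Theta$ is comparable to $\max_j|\zeta_j|^{1/(r+1-j)}$. We fix $a_0\le\min\{a,b\}$ and build policies from two kinds of stage. A \emph{coarse stage} holds $\alpha=\alpha_0(\zeta(0))$ for one unit of time. We analyze it for the perturbed system
\begin{equation}\label{eq:pert}
\zeta(s)=\zeta(0)+\int_0^s(A\zeta+\alpha e_r+\varrho)+M(s),
\end{equation}
where $\zeta(0)$ is deterministic and $M$ is a martingale with $M(0)=0$.

\begin{lemma}\label{lem:coarse}
There is $\eta_0>0$ with the following property. Let $q\ge2$, and suppose that on a coarse stage $\ex\sup|\varrho|\le\eta_0$ and $\ex\sup(|\varrho|+|M|)^q\le C_0$. If $\theta:=\Theta(\zeta(0))$ exceeds a constant depending on $q$ and $C_0$, then
\[
\ex\,\Theta(\zeta(1))^q\le\theta^q-\frac q2\,\theta^{q-1},\qquad\ex\int_0^1\zeta_1^2\le C\theta^{2r}.
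\]
For bounded $\theta$ both expectations are bounded.
\end{lemma}

\pf
Let $\theta\ge1$, $y:=\theta^{-\sD}\zeta(0)$ and $k:=\theta^{-\sD}(\zeta(1)-\zeta(0))$. Solve the linear equation \eqref{eq:pert} and use $\theta^{-\sD}A\theta^{\sD}=A/\theta$. This shows that $\theta k$ is bounded in $L^q$ and that
\[
\ex[\theta k]=Ay+\alpha_0(y)e_r+O(\eta_0+1/\theta).
\]
The function $\Theta$ is smooth near the compact set $\{\Theta=1\}$ and grows at most linearly, so
\[
\Theta(y+k)^q\le1+q\nabla\Theta(y)\cdot k+C(|k|^2+|k|^q).
\]
Since $\Theta(\zeta(1))=\theta\,\Theta(y+k)$, Lemma~\ref{lem:korobov} gives the first bound. The other assertions follow directly from \eqref{eq:pert}.
\done

Take $q=2r+1$ and $\Psi:=C_1\Theta^{2r+1}$ with $C_1$ large. Then there is $R$ such that a coarse stage satisfies
\begin{equation}\label{eq:coarse}
\ex\Big[\int_0^1\zeta_1^2+\Psi(\zeta(1))\Big]\le\Psi(\zeta(0))\qquad\text{if }\Theta(\zeta(0))>R,
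\end{equation}
while the left side is bounded otherwise. Iterating from $\zeta(0)=0$ gives $\kappa_r<\infty$. By \eqref{eq:scaling} and monotonicity in $a$ and $b$, the function $\kappa_r$ is continuous.

The next lemma provides the \emph{fine stage}. It attains the average cost $\kappa_r$ from a prescribed initial state, and it ends in a state from which recovery is cheap.

\begin{lemma}\label{lem:fine}
Given $R,\eps>0$, there are $\eta>0$ and $L\ge1$ such that, for each $\zeta(0)$ with $\Theta(\zeta(0))\le R$, some control of \eqref{eq:chain} with values in $(1-\eta)[-a,b]$ satisfies
\begin{equation}\label{eq:fine}
\ex\int_0^L\zeta_1^2\le(\kappa_r+\eps)L,\qquad\ex\,\Psi(\zeta(L))\le\eps L .
\end{equation}
The control is a sum of two terms. One is deterministic and depends measurably on $\zeta(0)$. The other does not depend on $\zeta(0)$, and is a step process whose values are continuous functions of finitely many past values of $B$.
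\end{lemma}

\pf
Let $V'$ and $\kappa'$ refer to the control interval $(1-2\eta)[-a,b]$. By \eqref{eq:scaling} we can fix $\eta$ with $\kappa'\le\kappa_r+\eps/2$. All $o(\cdot)$ terms below refer to $L\to\infty$.

Consider any control started from a point $\zeta$, and put $k:=\min\{\Theta(\zeta),L\}$. We have
\[
\ex\,\zeta_1(s)=\sum_{j=1}^r\zeta_j\frac{s^{j-1}}{(j-1)!}+O(s^r),
\]
and $|\zeta_j|\ge ck^{r+1-j}$ for some $j$. By equivalence of norms on polynomials, the root mean square of $\ex\,\zeta_1$ on $[0,c_0k]$ is at least $(c\,c_0^{r-1}-Cc_0^r)k^r$ for $c_0\le1$. For a small fixed $c_0$, the cost on this interval is therefore at least $ck^{2r+1}$. The cost on the rest of $[0,L]$ is at least $V'(L-c_0k)$, and $\sup_{s\le L}(\kappa's-V'(s))=o(L)$. Hence, uniformly in $\zeta$,
\begin{equation}\label{eq:excess}
\ex\int_0^L\zeta_1^2\ge\kappa'L+c\min\{\Theta(\zeta),L\}^{2r+1}-o(L).
\end{equation}

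Take a solution $\zeta^\circ$ on $[0,2L]$, with deterministic start and $B$-adapted control, whose cost is at most $V'(2L)+1\le2\kappa'L+1$. Apply \eqref{eq:excess} on $[0,L]$ and, conditionally on the past, on $[L,2L]$. This yields
\[
\ex\int_0^L(\zeta^\circ_1)^2\le\kappa'L+o(L),\qquad\Theta(\zeta^\circ(0))^{2r+1}=o(L),\qquad
\ex\min\{\Theta(\zeta^\circ(L)),L\}^{2r+1}=o(L).
\]
Since $\Theta(\zeta^\circ(L))\le C(L+|B(L)|^{1/r})$, and the event $|B(L)|>L^r$ contributes $o(1)$, it follows that $\ex\,\Psi(\zeta^\circ(L))=o(L)$.

Now use Lemma~\ref{lem:korobov}, with bound $\eta\min\{a,b\}$, to steer the noiseless system from $\zeta(0)-\zeta^\circ(0)$ to $0$. This takes time $o(L^{1/(2r+1)})$ and costs $o(L)$. Add this deterministic solution to $\zeta^\circ$. The sum starts at $\zeta(0)$ and ends at $\zeta^\circ(L)$, and by Minkowski's inequality it costs at most $\kappa'L+o(L)$. Fix a large $L$. Finally, approximate the control of $\zeta^\circ$ in $L^2$ by step processes of the stated form with values in the same interval. The controls are bounded, so both expectations in \eqref{eq:fine} converge, uniformly in $\zeta(0)$.
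\done

\section{Fluctuations about the Mean-Field Limit}\label{sec:proofs}

\subsection{Normal Form}
Define $H_j(t):=h_j(t,Z_n(t),m_n(t))$ and
\[
\Delta(t):=|Z_n(t)-z^*(t)|+|m_n(t)-m^*(t)|,\qquad S_\eps:=\inf\{t:\Delta(t)>\eps\}.
\]
Let $N_0$ be the martingale part of $Z_n$, and $N_j$ that of $H_j$. These martingales have jumps of size $O(1/n)$ at total rate $O(n)$. By Bernstein's inequality for martingales, the probability that one of them oscillates by more than $\eta\le1$ on a given interval of bounded length is at most
\begin{equation}\label{eq:bern}
Ce^{-cn\eta^2},
\end{equation}
also conditionally on the past.

Differentiating $h(t,z^*)=0$ shows that $h_1=\dots=h_r=0$ and $h_{r+1}+g\dot m^*=0$ on the ideal trajectory. By Taylor expansion of the generator there is $\eps_0>0$ such that, whenever $\Delta\le2\eps_0$, the control $m_n$ is interior to $I$ and
\begin{equation}\label{eq:normal}
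\begin{aligned}
dH_j&=(H_{j+1}+O(1/n))\,dt+dN_j\qquad(j<r),\\
dH_r&=(\alpha+O(\Delta+1/n))\,dt+dN_r,\\
d\langle N_1\rangle&=n^{-1}(\sigma^2+O(\Delta+1/n))\,dt .
\end{aligned}
\end{equation}
Since $g\ne0$, we may also assume $|m_n-m^*|\le C(|H_r|+|Z_n-z^*|)$ there. In the periodic scalar case this gives $\Delta\le C(|H_1|+|H_r|)$. In the fixed case Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
\Delta(t)\le C\Big(\frac1n+\sup_{s\le t}|N_0(s)|+\sup_{s\le t}|H_r(s)|\Big),\qquad t\le\min\{T,S_{\eps_0}\}.
\end{equation}
Consequently the process cannot leave the ideal trajectory without this showing in the output.

\begin{lemma}\label{lem:local}
For each $\eps\in(0,\eps_0]$ there is $\eps'>0$ with the following property. Outside an event whose probability tends to zero uniformly over policies, $S_\eps\le T_n$ implies that $|H_1|\ge\eps'$ on a subinterval of $[0,S_\eps]$ of length $\eps'$.
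\end{lemma}

\pf
Fix $\eta$ sufficiently small in terms of $\eps$. Discard the event that some $N_j$ oscillates by more than $\eta$ on a subinterval of $[0,T_n]$ of length $T$. By \eqref{eq:bern} its probability is at most $CT_ne^{-cn\eta^2}\to0$. If $S_\eps\le T_n$, the bounds on $\Delta$ above give $|H_j(t)|\ge c\eps$ for some $j\le r$ and $t\le S_\eps$.

Each $H_j$ has bounded drift and starts at $O(1/n)$. So if $|H_j(t)|\ge y$ and $\eta$ is small compared with $y^2$, then $H_j$ has constant sign and modulus at least $y/2$ on an interval $[t-cy,t]\subset[0,S_\eps]$. If $j>1$, then \eqref{eq:normal} shows that $|H_{j-1}|\ge cy^2/8$ at one end of this interval. Repeat this argument until $j=1$.
\done

\subsection{Proof of Theorem~\ref{thm:width}}
Put $\Lambda:=\log(n^{1/3}T_n)$ and $\tau:=(\Lambda/n)^{1/3}$. Then
\[
\Lambda\to\infty,\qquad\tau\to0,\qquad\delta_n=\gamma\tau^2,\qquad T_n/\tau=\Lambda^{-1/3}e^\Lambda .
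\]
We use the time $s=t/\tau$ and the variables $\xi:=H_1/\tau^2$ and $v:=H_2/\tau$. Let $\eps_1\le\eps_0$. By \eqref{eq:normal}, until $S_{\eps_1}$ these variables have drifts $v+o(1)$ and $\alpha+O(\eps_1)$. Their jumps have sizes $O(\tau/\Lambda)$ and $O(\tau^2/\Lambda)$ and total rate $O(\Lambda/\tau^2)$. The martingale part of $\xi$ has variance rate $(\sigma^2+O(\eps_1))/\Lambda$.

\subsubsection{Wider Neighborhoods Can Be Maintained}
Fix $\eps\in(0,1/20)$. For each $t$ let $W$ and $D=D(t)$ be as in \S\ref{sec:game}, with parameters $a(t)$, $b(t)$ and $E=(1+4\eps)\sigma^2(t)$. Define
\[
\Phi(t,\xi,v):=W(\xi+D/2,v)/\sigma^2(t),\qquad|\xi|<D(t)/2 .
\]
If $a(t)>b(t)$, exchange $a$ and $b$ and replace $(\xi,v)$ by $(-\xi,-v)$. When $a=b$ the functions $W_\pm$ are mirror images, so the two definitions agree. Thus $\Phi$ is the maximum of two functions that are jointly continuous together with their $(\xi,v)$-gradients. By Lemma~\ref{lem:W}(i), the set $K:=\{\Phi\le1+3\eps\}$ is compact, with $t$ taken in $[0,T]$ or modulo $T$. Also $\Phi<1$ at the initial state for large $n$.

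Let $G_t(v,y):=vy_1+\frac12\sigma^2(t)y_1^2+\min\{-a(t)y_2,b(t)y_2\}$. On $K\cap\{\Phi\ge\eps\}$, Lemma~\ref{lem:W} shows that every $y\in\partial\Phi$ is nonzero and satisfies $G_t(v,y)\le0$. Hence
\[
G_t(v,(1-\eps)y)=(1-\eps)\big(G_t(v,y)-\tfrac12\eps\sigma^2y_1^2\big)<0,
\]
where for $y_1=0$ we use $\min\{-ay_2,by_2\}<0$.

Let $\phi$ be a mollification of $(1-\eps)\Phi$ in all three variables. If the mollification radius tends to zero and the base points converge, then every limit of the $(\xi,v)$-gradients of $\phi$ belongs to $(1-\eps)\partial\Phi$ at the limit point. By compactness we can therefore fix a radius and an $\eta>0$ such that
\[
|\phi-(1-\eps)\Phi|\le\eps^2\ \text{ near }K,\qquad G_t(v,\nabla\phi)\le-3\eta\ \text{ on }K\cap\{\Phi\ge\eps\}.
\]
The policy takes $\alpha$ to be the point of $[-a(t),b(t)]$ nearest to $-k\,\partial_v\phi(t,\xi,v)$. We choose the constant $k$ so large that $\alpha\,\partial_v\phi$ is within $\eta$ of its minimum over this interval. This Lipschitz feedback is used until the time $S$, the minimum of $T_n$, $S_{\eps_1}$ and the exit time from $K$. Afterwards $u=0$.

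The jumps of $\Lambda\phi$ are $O(\tau)$. By Taylor expansion, the drift of $e^{\Lambda\phi}$ before $S$ is
\[
\Lambda e^{\Lambda\phi}\Big(v\,\partial_\xi\phi+\tfrac12\sigma^2(\partial_\xi\phi)^2+\alpha\,\partial_v\phi+O(\eps_1+\tau+1/\Lambda)\Big).
\]
For small $\eps_1$ and large $n$ this is negative on $\{\Phi\ge\eps\}$, and it is at most $C\Lambda e^{\eps\Lambda}$ elsewhere. Upon exit from $K$ we have $\phi\ge(1-\eps)(1+3\eps)-\eps^2\ge1+3\eps/2$. By Dynkin's formula, the probability that the process exits $K$ at $S$ is at most
\[
e^{-(1+3\eps/2)\Lambda}\big(e^\Lambda+C\Lambda e^{\eps\Lambda}\,T_n/\tau\big)\longrightarrow0 .
\]
Within $K$ we have $|H_1|\le(1+4\eps)^{2/3}\delta_n\to0$. So, by Lemma~\ref{lem:local}, the probability that $S_{\eps_1}$ comes first also tends to zero. Since $\eps$ is arbitrary, this proves the case $c>1$.

\subsubsection{Narrower Neighborhoods Cannot Be Maintained}
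Fix $\eps\in(0,1)$ and any policy. Let $t_0$ attain the maximum that defines $\gamma$, and put $\sigma_0:=\sigma(t_0)$. Replacing $h$ by $-h$ if necessary, assume $a(t_0)\le b(t_0)$. We apply Lemma~\ref{lem:feint} to $(\xi+D/2,v)$ with the parameters at $t_0$ and
\[
E=(1-\eps)\sigma_0^2,\qquad D'=2(1-\eps)\gamma<2(1-\eps)^{2/3}\gamma=D .
\]
Let $\eps_1$ be small. The interval $[0,T_n]$ contains at least $cT_n/\tau$ disjoint windows of length $\tau L_0$ that lie within $\eps_1$ of $t_0$ (modulo $T$ in the periodic case). Say that a \emph{failure} has occurred once $S_{\eps_1}$ is reached or $|\xi|>(1-\eps)\gamma$.

Condition on the past at the start of a window, with no failure so far. Let $w$ be the predictable version of the rule in Lemma~\ref{lem:feint}. Let $d_\ell$ be the increment of $\xi$ that a jump of type $\ell$ would cause. Define a measure $\mathbb Q$ by multiplying the intensity of that jump by
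\[
1+f_\ell,\qquad f_\ell:=\Lambda w\,d_\ell/\sigma_0^2=O(\tau),
\]
during the window and until $S_{\eps_1}$. Under $\mathbb Q$ the drift of $\xi$ increases by $w+O(\eps_1)$ and that of $v$ by $O(\tau)$. Both martingale parts have variance $O(1/\Lambda)$ over the window. Also, $\alpha$ is within $O(\eps_1)$ of $[-a(t_0),b(t_0)]$. So if $\eps_1$ is small, then with $\mathbb Q$-probability $1-o(1)$ either $S_{\eps_1}$ is reached or \eqref{eq:approx} holds. In both cases a failure occurs in the window.

Let $\pi_\ell$ be the original intensities in the time $s$. Under $\mathbb Q$, the log-likelihood ratio $\log(d\mathbb Q/d\pr)$ is the sum of a martingale of variance $O(\Lambda)$ and
\[
\int\sum_\ell\pi_\ell\big((1+f_\ell)\log(1+f_\ell)-f_\ell\big)\,ds
\le(1+C\eps_1+C\tau)\,\frac{\Lambda}{2\sigma_0^2}\int w^2ds\le(1-\tfrac34\eps)\Lambda .
\]
It is therefore at most $(1-\eps/2)\Lambda$ with $\mathbb Q$-probability $1-o(1)$. All these estimates are uniform in the past and in the policy. Hence the conditional $\pr$-probability of a failure in the window is at least $\frac12e^{-(1-\eps/2)\Lambda}$. The probability of no failure in any window is at most
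\[
\exp\big(-c\,\Lambda^{-1/3}e^{\eps\Lambda/2}\big)\longrightarrow0 .
\]
Finally, by Lemma~\ref{lem:local}, the probability that $S_{\eps_1}\le T_n$ and $\sup_{t\le T_n}|H_1|\le\delta_n$ tends to zero. This proves the case $c<1$.
\done

\subsection{Proof of Theorem~\ref{thm:profit}}
We showed in \S\ref{sec:limit} that $0<\kappa_r<\infty$. Write $\kappa(t):=\kappa_r(a(t),b(t),\sigma(t))$, a continuous function of $t$. Now put $\tau:=n^{-1/(2r-1)}$, use the time $s=t/\tau$, and let $\zeta_j:=H_j/\tau^{r+1-j}$. The scaled loss rate
\[
\mathcal L:=\tau^{-2r}\big(P(t,0)-P(t,H_1)\big)
\]
lies between $c\zeta_1^2$ and $C\zeta_1^2$, and equals $(\omega(t)+O(\Delta))\zeta_1^2$. We must show that the infimum of $\ex\int_0^T\mathcal L\,dt$ over policies tends to $\int_0^T\omega\kappa\,dt$.

Consider a stage of fixed scaled length that starts at a time $t$ with $\Delta(t)\le\eps_n$, for a given sequence $\eps_n\to0$. By \eqref{eq:bern}, $\Delta\le\eps_n+\tau^{1/4}$ throughout the stage, outside an event of probability smaller than any power of $1/n$. All scaled quantities are bounded by powers of $n$, so this event is negligible in every moment. By \eqref{eq:normal}, $\zeta$ satisfies \eqref{eq:pert} during the stage. The martingale $M_1$ has jumps $O(\tau^{r-1})$ and variance rate $\sigma^2(t)+o(1)$, while $M_j$ has variance rate $O(\tau^{2j-2})$. The martingale central limit theorem \cite[Theorem~7.1.4]{EK} and the Burkholder inequalities give the following, conditionally on the past and uniformly in $t$, the state and the policy.
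\begin{itemize}
\item[($*$)] $\sup|\varrho|$ and $\sup|M_j|$, $j\ge2$, tend to zero in every $L^q$. The variable $\sup|M_1|$ is bounded in every $L^q$, and $M_1/\sigma(t)$ converges in law to Brownian motion.
\end{itemize}

\subsubsection{Lower Bound on the Loss}
It suffices to consider sequences of policies for which $\ex\int_0^T\mathcal L\,dt$ is bounded. Then $\ex\int_0^TH_1^2dt\to0$. By Lemma~\ref{lem:local} there are $\eps_n\to0$ with $\pr(\sup_{t\le T}\Delta\le\eps_n)\to1$.

Fix $L$ and $t<T$. Let $c_n(t)$ be the expectation of $\int\mathcal L\,ds$ over the stage of scaled length $L$ that starts at $t$. Suppose $c_n(t)$ has a finite limit along a subsequence, and condition on $\Delta(t)\le\eps_n$. During the stage, $\zeta_1$ is the polynomial $\sum_j\zeta_j(0)s^{j-1}/(j-1)!$ plus a term that is tight in the uniform norm. Since $\int\zeta_1^2$ is tight, so is $\zeta(0)$. Hence the triple $(\zeta(0),\int_0^\cdot\alpha,M_1/\sigma(t))$ has a weak limit point.

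By the moment bounds in ($*$), the martingale properties of $M_1$ and $M_1^2-\langle M_1\rangle$ pass to the limit. So the third component of the limit is a Brownian motion in the filtration generated by all three. The second component has derivative in $[-a(t),b(t)]$. The limit is thus admissible for \eqref{eq:chain}, and Fatou's lemma gives $\liminf c_n(t)\ge\omega(t)V_t(L)$, where $V_t$ is $V$ with the parameters at $t$. By Fubini's theorem,
\[
\ex\int_0^T\mathcal L\,dt\ge\frac1L\int_0^{T-\tau L}c_n(t)\,dt .
\]
Apply Fatou's lemma as $n\to\infty$ and again as $L\to\infty$ to obtain the lower bound $\int_0^T\omega\kappa\,dt$.

\subsubsection{Upper Bound on the Loss}
Fix $\eps\in(0,1)$ and a positive $a_0<\min_t\min\{a(t),b(t)\}$. By ($*$) with $\eps_n=\tau^{1/4}$, we can choose $\Psi$ and $R$ so that \eqref{eq:coarse} holds for the population process for all large $n$.

For $t'\in[0,T]$, take the control of Lemma~\ref{lem:fine} with the parameters at $t'$. Use it on a stage that starts at a time $t$ near $t'$, with the observed process $M_1/\sigma(t)$ in place of $B$. It is admissible because of the margin $\eta$. Its random part is a continuous function of finitely many values of that process, and \eqref{eq:pert} is linear. So ($*$) implies \eqref{eq:fine}, with $\kappa(t)$ and $2\eps$ in place of $\kappa_r$ and $\eps$, for all large $n$, all $t$ in a neighborhood of $t'$, and all initial states with $\Theta\le R$. Finitely many such neighborhoods cover $[0,T]$.

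The policy proceeds in stages. At the start $t_i$ of stage $i$ it observes the state $\zeta^i$ and acts as follows.
\begin{itemize}
\item If $\Delta(t_i)>\tau^{1/4}$, it \emph{aborts} and sets $u=0$ from then on.
\item Otherwise, if $\Theta(\zeta^i)>R$, it runs a coarse stage.
\item Otherwise it runs the fine stage of a neighborhood containing $t_i$.
\end{itemize}
The scaled stage lengths $L_i$ lie between $1$ and a constant. In particular $m_n$ remains in $I$. We let the last stage run past $T$, which only adds loss. By \eqref{eq:coarse} and \eqref{eq:fine}, with $\bar\omega:=1+\max\omega$, each executed stage satisfies
\[
\ex\Big[\int_{\text{stage }i}\mathcal L\,ds+\bar\omega\,\Psi(\zeta^{i+1})\,\Big|\,\mathcal F_{t_i}\Big]
\le\bar\omega\,\Psi(\zeta^i)+\big(\omega(t_i)\kappa(t_i)+C\eps\big)L_i .
\]
Multiply by $\tau$ and sum over the at most $1+T/\tau$ stages. Since $\zeta^0\to0$, the expected loss before any abort is at most $\int_0^T\omega\kappa\,dt+C\eps+o(1)$.

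It remains to bound the probability of an abort. For every $q\ge2$ and large $n$, Lemma~\ref{lem:coarse} and ($*$) show that each stage increases $\Theta^q$ by at most a constant $C_q$ in conditional expectation. By Markov's inequality and a union bound, $\Theta\le\tau^{-1/2}$ at the ends of all executed stages, except with probability $O(\tau^{q/2-2})$. By \eqref{eq:bern}, all $|N_j|$ stay below $\tau^{1/2}$, except with probability $Ce^{-cn\tau}$. Outside these events $|H_r|\le C\tau^{1/2}$ throughout the executed stages. Then \eqref{eq:gronwall} gives $\Delta\le C\tau^{1/2}<\tau^{1/4}$, and no abort occurs. Since $\mathcal L\le C\tau^{-2r}$, taking $q$ large shows that aborts contribute $o(1)$. Letting $\eps\to0$ completes the proof.
\done

\section{Epidemic Examples}\label{sec:examples}
In the SIS model of \cite{LSW}, the non-infected fraction $x$ decreases by $1/n$ at rate $n\lambda x(1-x)$ and increases by $1/n$ at rate $n\mu(1-x)$. Let the target be $x^*\in(0,1)$, so that $h=x-x^*$ and $h_2=(1-x)(\mu-\lambda x)$.

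Suppose first that the infection rate $\lambda(t)>0$ is a given smooth periodic function and that the control is $m=\mu$. The ideal control is $m^*=x^*\lambda$. If it satisfies (A1), then both theorems apply with $r=2$ and
\[
\sigma^2=2\lambda x^*(1-x^*),\qquad a=(1-x^*)(x^*\dot\lambda-\theta_-),\qquad b=(1-x^*)(\theta_+-x^*\dot\lambda).
\]
The lost profit has order $n^{-4/3}$. Theorem~\ref{thm:width} can also be read as a statement about holding times. If $(\log n/n)^{2/3}\ll\delta\ll1$, then the longest horizon over which $|x-x^*|\le\delta$ can be maintained with high probability is
\[
\exp\big((1+o(1))\,n\,(\delta/\gamma)^{3/2}\big).
\]

In \cite{LSW} both rates are controlled. For symmetric bounds this case reduces to ours.

\begin{corollary}\label{cor:sis}
In the SIS model let both rates be controlled, subject to $\lambda,\mu\ge0$, $|\dot\lambda|\le\theta_\lambda$ and $|\dot\mu|\le\theta_\mu$, where $\theta_\lambda,\theta_\mu>0$. Suppose the process starts at $x^*+O(1/n)$ with rates $\lambda_0>0$ and $\mu_0=x^*\lambda_0$. For any fixed horizon, the conclusion of Theorem~\ref{thm:width} holds with
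\[
\delta_n=\frac12\Big(\frac{3\mu_0^2\,(1-x^*)}{\theta_\mu+x^*\theta_\lambda}\Big)^{1/3}\Big(\frac{\log n}n\Big)^{2/3}.
\]
\end{corollary}

\pf
For $c>1$, restrict to $\lambda=\lambda_0-\theta_\lambda m$ and $\mu=\mu_0+\theta_\mu m$, with $|\dot m|\le1$ and $m$ in a small interval about $0$. Theorem~\ref{thm:width} applies with $a=b=(1-x^*)(\theta_\mu+x^*\theta_\lambda)$ and $\sigma^2=2\mu_0(1-x^*)$, and $\log(n^{1/3}T)\sim\frac13\log n$.

For $c<1$, put $\Delta:=|x-x^*|+|\lambda-\lambda_0|+|\mu-\mu_0|$. Under any policy, \eqref{eq:normal} holds with $\alpha=(1-x^*)(\dot\mu-x^*\dot\lambda)\in[-a,a]$. For each $\eps_1$ there is $t_1>0$ such that $S_{\eps_1}>t_1$ with probability tending to one, uniformly over policies. The proof of the case $c<1$ now applies with $t_0=0$ and windows in $[0,t_1]$, using this fact in place of Lemma~\ref{lem:local}.
\done

Large rates speed up the approach to the target in the mean-field system \cite{LSW}. Corollary~\ref{cor:sis} shows that, once the target is reached, they widen the narrowest achievable neighborhood in proportion to $\mu_0^{2/3}$.

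Finally, suppose the infection rate $m$ is used to hold the infected fraction at a level $y^*$ in a model with immunity and cure rate $\mu$, over an interval on which (A1) holds. In the SIR model the ideal susceptible fraction is $x^*(t)=x^*(0)-\mu y^*t$, and $m^*=\mu/x^*$, $g=x^*y^*$, $\sigma^2=2\mu y^*$ and $r=2$. Both theorems apply. In the SEIR model the infection rate first enters $h_3$, so $r=3$ and the lost profit has order $n^{-6/5}$. With $k$ successive latent stages $r=k+2$, and the order is $n^{-(2k+4)/(2k+3)}$. As the number of stages grows, the exponent approaches that of open-loop control.

\end{document}
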